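# The Critical Resolution of the Infinitesimal Jackknife for Bagged Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinitesimal jackknife (IJ) is the usual estimate of the variance of a bagged statistic. Peng, Mentch and Stefanski conjectured that it can be asymptotically unbiased only if the bagged statistic is asymptotically linear. We determine how far this holds when all bootstrap samples are used. The answer depends on how finely the base statistic resolves the empirical distribution.

Measure distance uniformly over a class of sets of VC dimension $V$. Suppose the statistic satisfies a uniform integrability condition and is insensitive to perturbations of some size $r_n\gg\min(\sqrt V n^{-3/4},n^{-1/2})$. Then asymptotic unbiasedness, consistency and asymptotic linearity are equivalent. For $V\ge C\log n$, this scale cannot be improved for the worst such class. Below it, with distributions depending on $n$, we construct an asymptotically linear bagged statistic whose IJ is negligible, and an asymptotically degenerate one whose IJ is consistent. For half-spaces in a fixed dimension $d$, the critical scale is $n^{-\min(1,\,3/4+1/(2d))}$, up to a logarithmic factor.

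## 1 Introduction

A bagged estimate is expensive to compute, so it is attractive to obtain its standard error from the resamples already drawn. Let $X_1,\dots,X_n$ be i.i.d. from $P$, and let $s^*$ be the value of a symmetric statistic $s$ on a bootstrap sample in which $X_j$ appears $w_j$ times. The bagged statistic [3] and Efron's estimate of its variance [6] are
$$
t=\mathbb E_*[s^*],\qquad \mathrm{IJ}=\sum_{j=1}^n \mathrm{Cov}_*(s^*,w_j)^2, \tag{1}
$$
where the star denotes resampling conditional on the data.

Most guarantees for such estimates concern resamples much smaller than $n$. Wager and Athey [19] and Peng, Mentch and Stefanski [16] prove consistency under subsampling when the Hájek projection dominates, and Juergens [10] does so for the ordinary jackknife. Lam and Qian [12] and RoyChowdhury and Lam [17] obtain confidence intervals that allow replacement, again with small resamples. Without bagging, Gottlieb [8] shows that the ordinary and infinitesimal jackknives agree for certain smooth statistics.

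Less is known about the full bootstrap. Wager, Hastie and Efron [20] gave evidence that the IJ can be biased downward while the jackknife is biased upward. The closest work to ours is [16], whose Theorem 2 restates asymptotic unbiasedness as a condition on a correlation coefficient. Its authors conjecture that this condition forces $t$ to be asymptotically linear. They also point to an obstacle: the empirical distribution is within about $n^{-1/2}$ of $P$ in Kolmogorov distance, but $t$ depends on its $n$-fold product, which is not close to $P^n$.

In this paper we identify the scale at which the obstacle matters. For distances defined by a fixed VC class, and under uniform integrability, the conjecture and its converse hold for statistics that ignore perturbations of some size much larger than $n^{-3/4}$. Neither differentiability nor bootstrap consistency is needed. We then prove lower bounds. They match up to constants for the worst class of each VC dimension $V\ge C\log n$, and up to logarithms for half-spaces, where the exponent depends on the dimension. Below the critical scale, the conjecture and its converse both fail for suitable distributions depending on $n$.

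Section 2 introduces the notion of stability, and Section 3 gives the positive results. Section 4 contains the lower bounds and the result for half-spaces. Proofs are in the appendices.

## 2 Background on the Two Jackknives and Stability

Throughout, $n\ge3$ and $\mathbb E[s^{*2}]<\infty$. The sample space, $P$, $s$ and the class $\mathcal F$ below may depend on $n$. The constants $c,C>0$ are absolute, except that they may depend on $d$ in statements about half-spaces.

Write $c_j=\mathrm{Cov}_*(s^*,w_j)$. Since $\sum_jc_j=0$, both the bootstrap variance of $\sum_jc_jw_j$ and its covariance with $s^*$ equal $\mathrm{IJ}$. This gives Efron's inequality
$$
\mathrm{IJ}\le \mathrm{Var}_*(s^*). \tag{2}
$$
Let $o_j=\mathbb E_*[s^*\mid w_j=0]$, with average $\bar o$. We use the following version of the jackknife-after-bootstrap [5]:
$$
\mathrm{JAB}=\sum_j(o_j-\bar o)^2 .
$$

Let $\ell=\sum_i(\mathbb E[t\mid X_i]-\mathbb E t)$ be the Hájek projection, and put
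$$
\nu_n=\mathrm{Var}(t-\ell)/\mathrm{Var}(t).
$$
We call $t$ *asymptotically linear* if $\nu_n\to0$. The conjecture in [16] is stated informally, with a remainder written as $o_p(1/n)$. We read it in the scale-free form
$$
\mathbb E[\mathrm{IJ}]/\mathrm{Var}(t)\to1\quad\Longrightarrow\quad \nu_n\to0 .
$$

Let $\mathcal F$ be a countable class of measurable functions with values in $[0,1]$. We identify sets with their indicators. For samples $x,y$ of size $n$, define
$$
D(x,y)=\sup_{f\in\mathcal F}\Big|\frac1n\sum_i f(x_i)-\frac1n\sum_i f(y_i)\Big| .
$$
Half-lines give the Kolmogorov distance. We call $s$ *$L$-Lipschitz* if $|s(x)-s(y)|\le L\,D(x,y)$ for all $x,y$. The next definition also admits discontinuous statistics.

**Definition 1.** A sequence of statistics with $\mathrm{Var}(t)>0$ is *stable at resolution $r_n$* if

1. $(s^*-\mathbb Es^*)^2/\mathrm{Var}(t)$ is uniformly integrable, and
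2. $\max_y|s(y)-s^*|=o_p(\mathrm{sd}(t))$, where $y$ ranges over the resamples of the data within distance $r_n$ of the bootstrap sample.

Both conditions refer to the joint law of the data and the weights.

With independent uniform signs $\varepsilon_i$, put
$$
R(m)=\sup_{z_1,\dots,z_m}\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\varepsilon_if(z_i)\Big|,
\qquad
\delta_n(\mathcal F)=\frac{1+R(\lceil\sqrt n\rceil)}{n}.
$$
For sets of VC dimension at most $V$, where $V\ge1$, we have $R(m)\le C\min(\sqrt{Vm},m)$ [18, Section 8.3]. Hence
$$
\delta_n(\mathcal F)\le C\delta_{n,V},\qquad \delta_{n,V}:=\min\big(\sqrt V\,n^{-3/4},\,n^{-1/2}\big). \tag{3}
$$

## 3 Infinitesimal Jackknife for Stable Statistics

### 3.1 Comparing the Two Jackknives

The JAB measures the effect of deleting an observation, whereas the IJ measures a slope in its weight. They differ when $s^*$ responds nonlinearly to individual weights. Our first result bounds that response.

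**Theorem 1.** *Let $s$ be $L$-Lipschitz. For every data set,*
$$
\big|\sqrt{\mathrm{JAB}}-\sqrt{\mathrm{IJ}}\big|\le CL\,\delta_n(\mathcal F),
$$
*and for every $P$,*
$$
\mathrm{sd}(t)-\sqrt{\mathbb E[\mathrm{IJ}]}\le CL\,\delta_n(\mathcal F).
$$

The complexity of $\mathcal F$ enters at sample size $\sqrt n$. To see why, consider the number of observations drawn exactly once. Reassigning about $\sqrt n$ draws moves this count by one standard deviation. If the reassignments have random directions, they change the frequency of a given set by only about $n^{1/4}/n$. The proof builds a coupling with this property.

### 3.2 Bias and Consistency

**Theorem 2.** *Let $s$ be stable at resolution $r_n$, where $r_n/\delta_n(\mathcal F)\to\infty$. Then*
$$
1+\nu_n-o(1)\le\frac{\mathbb E[\mathrm{IJ}]}{\mathrm{Var}(t)}\le 1+O(\sqrt{\nu_n})+o(1), \tag{4}
$$
*and the following are equivalent:*

- *(i) $\mathbb E[\mathrm{IJ}]/\mathrm{Var}(t)\to1$;*
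- *(ii) $\mathrm{IJ}/\mathrm{Var}(t)\to1$ in probability;*
- *(iii) $\nu_n\to0$.*

*When they hold, $(t-\mathbb Et)/\sqrt{\mathrm{IJ}}$ converges in law to $N(0,1)$.*

In this range, nonlinearity can only bias the IJ upward. Three examples illustrate the hypothesis.

**Example 1: Minimal Empirical Risk.** The statistic $\inf_f n^{-1}\sum_if(x_i)$ is 1-Lipschitz. Any 1-Lipschitz statistic with $n\mathrm{Var}(t)$ bounded away from zero is stable at every $r_n=o(n^{-1/2})$. Here uniform integrability follows from McDiarmid's inequality, applied to $s^*$ given the data and then to $t$. Theorem 2 therefore applies to every fixed class with $R(m)/m\to0$, whether or not it is Donsker.

**Example 2: Randomized Selection.** Select $f$ from a finite class of sets with probability proportional to $\exp\{-\gamma_n n^{-1}\sum_if(x_i)\}$, and report a number in $[0,1]$ attached to $f$. The mean report is $\gamma_n$-Lipschitz. If $\mathrm{Var}(t)$ is bounded away from zero, Theorem 2 applies whenever $\gamma_n=o(n^{3/4}/\sqrt V)$.

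**Example 3: Cube Root Estimators.** Let $s$ minimize $n^{-1}\sum_if_\theta(x_i)$ over a real parameter $\theta$ indexing a fixed VC class of sets. If $D(x,y)\le r$, then $s(y)$ is within $2r$ of optimal for $x$. Assume that $\mathrm{sd}(t)\asymp n^{-1/3}$ and that condition 1 of Definition 1 holds. Assume also, as is typical of cube root asymptotics [11], that all $o(n^{-2/3})$-optimal parameters for the bootstrap sample lie within $o_p(n^{-1/3})$ of one another. Then Theorem 2 applies with $r_n=n^{-0.7}$.

## 4 Lower Bounds and Counterexamples

### 4.1 Classes of a Given VC Dimension

We say that *both failures occur at resolution $r_n$* if there are distributions $P$ depending on $n$, and two sequences of statistics stable at resolution $r_n$, such that:

- **(F1)** for the first, $\nu_n\to0$ but $\mathbb E[\mathrm{IJ}]/\mathrm{Var}(t)\to0$;
- **(F2)** for the second, $\nu_n\to1$ but $\mathrm{IJ}/\mathrm{Var}(t)\to1$ in $L^1$.

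Failure (F2) refutes the conjecture: the IJ is asymptotically unbiased and consistent although the Hájek projection carries a vanishing share of the variance. Failure (F1) refutes its converse.

**Theorem 3.** *There are absolute constants $c,C_0,n_0$ with the following property. For $n\ge n_0$ and $V=V_n\ge C_0\log n$, there is a class of sets of VC dimension at most $V$ such that*

- *(a) some $P$ and some 1-Lipschitz statistic satisfy $\mathrm{sd}(t)-\sqrt{\mathbb E[\mathrm{IJ}]}\ge c\,\delta_{n,V}$;*
- *(b) both failures occur at every resolution $r_n=o(\delta_{n,V})$.*

Thus the scale (3) is sharp in both Theorem 1 and Theorem 2. Combining part (a) with Theorem 1 gives the following.

**Corollary 1.** *Let $\Delta_{n,V}$ be the supremum of $\sqrt n\,\big(\mathrm{sd}(t)-\sqrt{\mathbb E[\mathrm{IJ}]}\big)$ over all classes of sets of VC dimension at most $V$, all $P$, and all 1-Lipschitz statistics. For $n\ge n_0$ and $V\ge C_0\log n$,*
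$$
\Delta_{n,V}\asymp\min\{1,(V^2/n)^{1/4}\}.
$$
*For any sequence $V_n\ge1$, we have $\Delta_{n,V_n}\to0$ if and only if $V_n=o(\sqrt n)$.*

By comparison, empirical frequencies converge uniformly as soon as $V=o(n)$.

### 4.2 Half-Spaces

A class with geometric structure can have a finer critical scale. Let $\mathcal F$ consist of the half-spaces of $\mathbb R^d$ with rational coefficients. These give the same distance as all half-spaces.

**Theorem 4.** *Fix $d\ge1$ and let $\beta=\min\{1,\tfrac34+\tfrac1{2d}\}$.*

- *(a) The conclusions of Theorem 2 hold if $s$ is stable at a resolution $r_n$ with $r_nn^{\beta}/\log^5n\to\infty$.*
- *(b) Both failures occur at every resolution $r_n=o(n^{-\beta})$.*

For the Kolmogorov distance, in particular, it suffices to be stable at resolution $n^{-1}\log^6 n$.

## 5 Discussion

The conjecture of [16] and its converse hold above a critical resolution and can fail below it. We have found that resolution for the worst class of each VC dimension $V\ge C_0\log n$ and, up to logarithms, for half-spaces.

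The counterexamples use distributions that change with $n$ and statistics that read the multiplicities of sample points. They show the limits of a general theorem and do not imply that any particular learner fails. Our results also leave aside Monte Carlo error, and we have not shown that fully grown trees are stable. Finding the critical resolution for axis-parallel boxes would be a natural step toward that case.

## Appendix A. Proofs of the Upper Bounds

We write $\|\cdot\|$ for the Euclidean norm of a vector or array, and $\|\cdot\|_p$ for an $L^p$ norm. Standard concentration inequalities are taken from [2]. We also use the contraction principle [13]: the expected seminorm of $\sum_l\varepsilon_l\alpha_lv_l$ is nondecreasing in each $|\alpha_l|$.

Put $\kappa=n/(n-1)$ and
$$
a_j=o_j-t+\kappa c_j .
$$
Centering a vector does not increase its norm, and $\sum_jc_j=0$. Therefore
$$
\big|\sqrt{\mathrm{JAB}}-\kappa\sqrt{\mathrm{IJ}}\big|\le\|a\|. \tag{5}
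$$
In Lemmas 1 and 2 the data are fixed, and $s$ is any function of $w$. The bootstrap draws $I_1,\dots,I_n$ are independent and uniform on $[n]=\{1,\dots,n\}$.

**Lemma 1.** *Both $\|a\|$ and $\|(o_j-t)_j\|$ are at most $C\,\mathrm{sd}_*(s)$. Moreover, there are symmetric functions $H_{ij}$ of $(w_i,w_j)$ such that, with $T=w_i+w_j$,*
$$
|H_{ij}|\le16T^2,\qquad \mathbb E_*[H_{ij}\mid T]=0,\qquad \mathbb E_*[sH_{ij}]=a_i+a_j-\zeta_{ij},
$$
*where $\sum_{i<j}\zeta_{ij}^2\le C\,\mathrm{Var}_*(s)$.*

*Proof.* Let $s_r$ be the degenerate kernel of order $r$ in the Hoeffding decomposition of $s$ with respect to the draws, viewed as an array on $[n]^r$. Then
$$
\mathrm{Var}_*(s)=\sum_{r\ge1}\binom nr n^{-r}\|s_r\|^2 .
$$
For $y\in\mathbb R^n$ with average $\bar y$, define
$$
W(y)=\prod_{l=1}^n\{1-\kappa(y_{I_l}-\bar y)\}.
$$
Expanding the product and using degeneracy gives
$$
\mathbb E_*[sW(y)]=t+\sum_{r\ge1}\sum_{i_1,\dots,i_r}A_r(i_1,\dots,i_r)\,y_{i_1}\cdots y_{i_r}, \tag{6}
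$$
where $A_r=(-\kappa)^r\binom nr n^{-r}s_r$. In particular,
$$
\|A_r\|\le 2^r\,\mathrm{sd}_*(s)/\sqrt{r!}. \tag{7}
$$

Let $\mathbf 1_j$ be the $j$th unit vector. Then $W(\mathbf 1_j)=\mathbf 1\{w_j=0\}/\mathbb P_*(w_j=0)$ and $A_1(j)=-\kappa c_j$. Hence $o_j-t=\sum_{r\ge1}A_r(j,\dots,j)$, and $a_j$ is the same sum over $r\ge2$. Summing (7) proves the first claim.

Now set
$$
H_{ij}=\sum_{k\ge0}2^k\Big[W(2^{-k}\mathbf 1_i)+W(2^{-k}\mathbf 1_j)-2W\big(2^{-k-1}(\mathbf 1_i+\mathbf 1_j)\big)\Big].
$$
With $\tau=2^{-k}$, $\gamma=1+\tau/(n-1)$ and $z=\kappa\tau/\gamma\in(0,1]$, the bracket equals
$$
\gamma^n\big[(1-z)^{w_i}+(1-z)^{w_j}-2(1-z/2)^T\big].
$$
Given $T$, the weight $w_i$ is $\mathrm{Bin}(T,1/2)$, so the bracket has conditional mean zero. We have $\gamma^n\le4$, $z\le2\tau$ and $0\le(1-z)^w-1+wz\le w^2z^2/2$. These bound the bracket in absolute value by $8\tau^2T^2$, so $|H_{ij}|\le16T^2$.

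Finally, insert (6). The constant and linear terms cancel. For $r\ge2$, the sum over $k$ produces the factor $(1-2^{1-r})^{-1}$. This gives the stated identity with
$$
\zeta_{ij}=\sum_{r\ge2}\frac{\zeta_{ij}^{(r)}}{2^{r-1}-1},
$$
where $\zeta^{(r)}_{ij}$ is the sum of the $2^r-2$ entries of $A_r$ whose index set is exactly $\{i,j\}$. By Cauchy–Schwarz, $\sum_{i<j}(\zeta^{(r)}_{ij})^2\le2^r\|A_r\|^2$. The triangle inequality and (7) finish the proof. ∎

For the next lemma, suppose $a\ne0$, and partition $[n]$ into blocks of size at least $B\ge3$. A *matching* is a family of disjoint pairs $l=\{i_l,j_l\}$, each contained in a block. Given a matching, put
$$
b_l=\frac{a_{i_l}+a_{j_l}}{\sqrt2\,\|a\|},\qquad T_l=w_{i_l}+w_{j_l},\qquad \Delta_lf=f(X_{i_l})-f(X_{j_l}),
$$
so that $\sum_lb_l^2\le1$. Let $\mathcal T$ denote the totals $T_l$ together with the unmatched weights. Given $\mathcal T$, take independent signs $\varepsilon_l$ and independent Bernoulli variables $\xi_l$ with means $p_l=\min(1,32|b_l|T_l^2)$. Define
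$$
G=\sup_{f\in\mathcal F}\Big|\sum_l\varepsilon_l\xi_lT_l\Delta_lf\Big|,\qquad
\Gamma=\max_{\text{matchings}}\big\|\mathbb E_*[G\mid\mathcal T]\big\|_2 .
$$

**Lemma 2.** *If $s$ is $L$-Lipschitz on the resamples, then $\|a\|\le C\{L\Gamma/n+\mathrm{sd}_*(s)/\sqrt B\}$.*

*Proof.* Fix a matching, put $Z=\sum_lb_lH_{i_lj_l}$, and condition on $\mathcal T$. We can write
$$
w_{i_l}=T_l/2+\varepsilon_lu_l,\qquad w_{j_l}=T_l/2-\varepsilon_lu_l,
$$
where the $u_l\ge0$ and the signs $\varepsilon_l$ are all independent. By symmetry of $H_{ij}$, the variable $Z$ depends only on $u$. Its summands are conditionally independent and centered. Since $T_l\sim\mathrm{Bin}(n,2/n)$, it follows that $\mathbb E_*Z^2\le C$.

Let $\rho$ be either $1+Z_+$ or $1+Z_-$. We construct $u'$ with density proportional to $\rho$ relative to the law of $u$. The construction proceeds one coordinate at a time, in the manner of Marton [14].

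Put $\rho_l=\mathbb E_*[\rho\mid\mathcal T,u_1,\dots,u_l]\ge1$. Changing $u_l$ changes $\rho$ by at most $32|b_l|T_l^2$. Hence the required conditional density $\rho_l/\rho_{l-1}$ of $u_l'$ is at least $1-p_l$, whatever the preceding coordinates. That conditional law is therefore a mixture which gives weight $1-p_l$ to the law of $u_l$. Take $\xi$ independent of $(u,\varepsilon)$. Set $u_l'=u_l$ when $\xi_l=0$, and otherwise draw $u_l'$ from the other component of the mixture.

Form $w'$ from $u'$ and the same signs $\varepsilon$. Then
$$
\mathrm{Cov}_*(s,\rho\mid\mathcal T)=\mathbb E_*[\rho\mid\mathcal T]\;\mathbb E_*[s(w')-s(w)\mid\mathcal T].
$$
We have $|u'_l-u_l|\le\xi_lT_l$ and
$$
nD(w,w')=\sup_f\Big|\sum_l\varepsilon_l(u_l'-u_l)\Delta_lf\Big| .
$$
The signs are independent of $(u,u',\xi)$. The contraction principle thus bounds $\mathbb E_*[\,|s(w')-s(w)|\mid\mathcal T]$ by $(L/n)\,\mathbb E_*[G\mid\mathcal T]$. Subtracting the two choices of $\rho$ and applying Cauchy–Schwarz over $\mathcal T$ gives $|\mathbb E_*[sZ]|\le CL\Gamma/n$. By Lemma 1,
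$$
\frac{\sum_l(a_{i_l}+a_{j_l})^2}{\sqrt2\,\|a\|}\le \frac{CL\Gamma}{n}+\Big(\sum_l\zeta_{i_lj_l}^2\Big)^{1/2}. \tag{8}
$$

Now choose a uniformly random maximal matching in each block. In a block of size $m$, each pair appears with a common probability between $1/m$ and $1/(m-1)$. Within that block,
$$
\sum_{i<j}(a_i+a_j)^2=(m-2)\sum_ia_i^2+\Big(\sum_ia_i\Big)^2 .
$$
The left side of (8) therefore has mean at least $\|a\|/(3\sqrt2)$. By Lemma 1 and Jensen's inequality, its last term has mean at most $C\,\mathrm{sd}_*(s)/\sqrt B$. ∎

We now let the data be random. Each $o_j$ is the same symmetric function of the $n-1$ observations other than $X_j$. Let $\sigma_r^2$ be the variance of its Hoeffding component of order $r$. The first identity below is that of Efron and Stein [7].

**Lemma 3.** *We have $\mathbb E[\mathrm{JAB}]=\sum_rr\sigma_r^2$ and $\mathbb E(o_n-t)^2\le (C/n)\,\mathbb E\mathrm{Var}_*(s^*)$. For large $n$, also $\sum_r(4/3)^r\sigma_r^2\le4\,\mathbb E[s^{*2}]$.*

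*Proof.* We have $\mathrm{JAB}=(2n)^{-1}\sum_{i,j}(o_i-o_j)^2$. Passing from $o_1$ to $o_2$ replaces one argument by an independent copy, so $\mathbb E(o_1-o_2)^2=2\sum_rr\sigma_r^2/(n-1)$. This proves the first claim. The second follows from Lemma 1 and exchangeability.

For the third, condition on $w_n=0$. For fixed $w$, let $s_S(w)$ be the Hoeffding component of $s^*$, as a function of the data, indexed by $S\subset[n-1]$. It vanishes unless $w_i\ge1$ for all $i\in S$. Multinomial counts are negatively associated [9], so for large $n$ this event has probability at most
$$
\Big\{1-\big(1-\tfrac1{n-1}\big)^n\Big\}^{|S|}\le(3/4)^{|S|}.
$$
The component of $o_n$ indexed by $S$ is the average of $s_S(w)$ over $w$. By Cauchy–Schwarz, its squared norm is at most $(3/4)^{|S|}\,\mathbb E[s_S(w)^2\mid w_n=0]$. Multiply by $(4/3)^{|S|}$, sum over $S$, and use $\mathbb P(w_n=0)\ge1/4$. ∎

**Proof of Theorem 1:** The function $R$ is nondecreasing and subadditive, so $R(N)\le(1+N/m)R(m)$. A sum of $k^2$ independent signs is symmetric and has mean absolute value at least $k/\sqrt3$. Jensen's inequality and contraction therefore give, for integers $k_l\ge0$ and any points $z_l$,
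$$
\mathbb E\sup_f\Big|\sum_l\varepsilon_lk_lf(z_l)\Big|\le\sqrt3\,R\Big(\sum_lk_l^2\Big).
$$
Taking $k_l=\xi_lT_l$ and $m=\lceil\sqrt n\rceil$, we obtain
$$
\mathbb E_*[G\mid\mathcal T]\le2\sqrt3\,R(m)\Big(1+\frac{32}{m}\sum_l|b_l|T_l^4\Big).
$$
Since $\sum_l|b_l|\le\sqrt n$, it follows that $\Gamma\le CR(m)$.

Changing one draw changes $s^*$ by at most $L/n$, so $\mathrm{sd}_*(s^*)\le L/\sqrt n$. Lemma 2 with a single block now yields
$$
\|a\|\le CL\,\delta_n(\mathcal F). \tag{9}
$$
Together with (2) and (5), this proves the first claim. By Lemma 3,
$$
\mathrm{sd}(t)\le\mathrm{sd}(o_n)+CL/n\le\sqrt{\mathbb E[\mathrm{JAB}]}+CL/n,
$$
and the second claim follows. ∎

**Proof of Theorem 2:** Normalize so that $\mathbb Et=0$ and $\mathrm{Var}(t)=1$. Then $\mathbb E[s^{*2}]$ is bounded. Let $s^\Lambda$ be $s$ clipped to $[-\Lambda,\Lambda]$. Given the data, put
$$
g(w)=\min_{w'}\{s^\Lambda(w')+L_nD(w,w')\},\qquad L_n=2\Lambda/r_n .
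$$
This function is $L_n$-Lipschitz. Only $w'$ within distance $r_n$ of $w$ can attain the minimum. Hence $s^\Lambda-g$ lies in $[0,2\Lambda]$ and is bounded by the maximum in Definition 1. By stability, we may let $\Lambda\to\infty$ so slowly that
$$
\|s^*-g\|_2\to0,\qquad L_n\delta_n(\mathcal F)\to0 .
$$
In particular, $L_n/n\to0$. The vector $a$ is linear in $s$. Applying (9) to $g$ and Lemma 1 to $s-g$ gives
$$
\mathbb E\|a\|^2\to0. \tag{10}
$$

By (2), (5), (10) and Lemma 3, we have $\mathbb E[\mathrm{IJ}]=\sum_rr\sigma_r^2+o(1)$. Since $\|o_n-t\|_2\to0$, we also have $\sum_r\sigma_r^2\to1$ and $\sum_{r\ge2}\sigma_r^2=\nu_n+o(1)$. Lemma 3 shows that $\sum_rr^2\sigma_r^2$ is bounded. Cauchy–Schwarz then gives
$$
\sum_{r\ge2}r\sigma_r^2=O(\sqrt{\nu_n})+o(1).
$$
This proves (4), and hence the equivalence of (i) and (iii). By (2), the IJ is uniformly integrable, so (ii) implies (i).

Assume (iii). Write the linear part of $o_j$ as $\sum_{i\ne j}\varphi(X_i)$, so that $\mathbb E\varphi=0$ and $n\mathbb E\varphi^2\to1$. Apply the first identity of Lemma 3 to the nonlinear parts of the $o_j$. Their centered vector has mean squared norm $\sum_{r\ge2}r\sigma_r^2\to0$. Together with (10), this gives
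$$
\mathbb E\sum_j\{c_j-\varphi(X_j)\}^2\to0. \tag{11}
$$
By (2), the same holds with $c_j$ replaced by
$$
c_j'=\mathrm{Cov}_*(g,w_j)=\mathbb E_*[g\mid I_1=j]-\mathbb E_*g .
$$
Here $|c_j'|\le L_n/n\to0$. For fixed $\eta>0$ and large $n$, therefore,
$$
\sum_j\varphi(X_j)^2\,\mathbf 1\{|\varphi(X_j)|>\eta\}\le4\sum_j\{c_j'-\varphi(X_j)\}^2 .
$$
Taking expectations verifies the Lindeberg condition. Thus $\sum_j\varphi(X_j)^2\to1$ in probability, and $t=\sum_j\varphi(X_j)+o_p(1)$ is asymptotically standard normal. Now (11) gives (ii) and the last claim. ∎

**Proof of Theorem 4(a):** We use the following theorem of Chazelle and Welzl [4]. Any $m\ge2$ points of $\mathbb R^d$ can be ordered so that every half-space separates at most $Cm^{1-1/d}\log m$ consecutive pairs. Repeated points are placed next to each other.

Consider an $L$-Lipschitz function of $w$ with $a\ne0$. Take $n$ large and $B=\lceil\log n\rceil$. Sort the indices by decreasing $|a_i|$, and cut them into groups of sizes $B,2B,4B,\dots$, merging a final incomplete group with its predecessor. There are $O(\log n)$ groups. An index in a group of size $m$ has rank at least $m/(3B)$, so
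$$
|a_i|\le\|a\|\sqrt{3B/m}.
$$

Order each group as in the cited theorem, and cut it into consecutive blocks with sizes in $[B,2B)$. A half-space $f$ is nonconstant on at most $Cm^{1-1/d}\log n$ blocks of that group. For every matching, therefore,
$$
\sum_{l:\,\Delta_lf\ne0}|b_l|\le C\sum_{\text{groups}}m^{1/2-1/d}B^{3/2}\log n\le Cn^{2-2\beta}\log^4n .
$$

Let $T=\max_lT_l$. Given $\mathcal T$, each sum in the definition of $G$ has independent centered terms bounded by $T$. Its variance is at most $CT^4n^{2-2\beta}\log^4n$. Half-spaces have at most $(n+1)^{d+1}$ traces on the data. Bernstein's inequality and a union bound give
$$
\mathbb E_*[G\mid\mathcal T]\le C\big(T^2n^{1-\beta}\log^{5/2}n+T\log n\big).
$$
Since $\mathbb E_*e^{T_l}\le C$, we have $\mathbb E_*T^4\le C\log^4n$. Hence $\Gamma\le Cn^{1-\beta}\log^5n$, and Lemma 2 gives
$$
\|a\|\le C\big\{Ln^{-\beta}\log^5n+\mathrm{sd}_*(s)/\sqrt{\log n}\big\}.
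$$
Use this bound in place of (9) in the proof of Theorem 2, with $n^{-\beta}\log^5n$ in place of $\delta_n(\mathcal F)$. The extra term tends to zero in $L^2$ because $\|g\|_2$ is bounded. The rest of the proof is unchanged. ∎

## Appendix B. Proofs and Calculations for the Lower Bounds

Let $P$ be uniform on $\{-1,1\}^m$, where $M=2^m$ satisfies $M/n\to\infty$. Write $N_z(x)$ for the multiplicity of the point $z$ in the sample $x$. Let $h(x,y)$ be the number of points $z$ with $N_z(x)\ne N_z(y)$.

For $\lambda\in\{0,2^{-1/2}\}$, put
$$
\psi(w)=\frac{\lambda}{\mathbb P(w_1=0)}\mathbf 1\{w\ge2\}+A\,\mathbf 1\{w=1\},
$$
where $A$ is chosen to make $\mathbb E\psi(w_1)=1$. Then $\psi$ is bounded uniformly in $n$, $\psi(0)=0$, and $\mathbb E[\psi(w_1)(w_1-1)]=\lambda$. For a coordinate $k\le m$, define
$$
Z_k(x)=\frac1{\sqrt n}\sum_z z_k\,\psi(N_z(x)),\qquad Z_k^\circ=\frac1{\sqrt n}\sum_{i}X_{ik}\,\psi(w_i).
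$$
The first is a symmetric statistic, and
$$
|Z_k(x)-Z_k(y)|\le C\,h(x,y)/\sqrt n. \tag{12}
$$
When no argument is shown, $Z_k$ is evaluated on the bootstrap sample.

**Lemma 4.** *The variables $Z_k$ and $Z_k^\circ$ have bounded moments of every order, and $\|Z_k-Z_k^\circ\|_4\to0$.*

*Proof.* Given $w$, both have mean zero by symmetry. Both change by at most $C/\sqrt n$ when one observation changes. McDiarmid's inequality therefore bounds their moments.

Partition $[n]$ into classes $S$ of equal observations. Then $\sqrt n(Z_k-Z_k^\circ)=\sum_S\epsilon_Sq_S$, where $\epsilon_S$ is the $k$th coordinate of the common value and
$$
q_S=\psi\Big(\sum_{i\in S}w_i\Big)-\sum_{i\in S}\psi(w_i),\qquad q_S^2\le C|S|(|S|-1).
$$
Given the partition and $w$, the $\epsilon_S$ are centered with pairwise covariance $-1/(M-1)$. Hence
$$
\mathbb E(Z_k-Z_k^\circ)^2\le\frac2n\,\mathbb E\sum_Sq_S^2\le \frac{Cn}{M}\to0 .
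$$
Interpolation with the eighth moments completes the proof. ∎

The definitions of $t$, $\ell$ and $\mathrm{IJ}$ make sense for any function $s^\circ$ of the data and the weights. We mark the resulting quantities with a circle. By (2) and the contraction property of projections,
$$
\mathrm{sd}(t-t^\circ),\quad \mathrm{sd}(\ell-\ell^\circ),\quad \big\|\sqrt{\mathrm{IJ}}-\sqrt{\mathrm{IJ}^\circ}\big\|_2\ \ \le\ \ \mathrm{sd}(s^*-s^\circ). \tag{13}
$$

**Lemma 5.** *Suppose that $D(x,y)\le r_n$ implies $h(x,y)\le\eta_n\sqrt n$, where $\eta_n\to0$. Then both failures occur at resolution $r_n$.*

*Proof.* For (F1), take $\lambda=0$, $s=Z_1$ and $s^\circ=Z_1^\circ$. Then $t^\circ=n^{-1/2}\sum_iX_{i1}$ is linear with variance one. We have $\mathrm{Cov}(\psi(w_i),w_i)=0$. Because the weights are exchangeable and have a constant sum, $\mathrm{Cov}(\psi(w_i),w_j)=0$ for every $j$. Thus $\mathrm{IJ}^\circ=0$. Lemma 4 and (13) give (F1), while Lemma 4 and (12) give stability.

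For (F2), take $\lambda=2^{-1/2}$. Let $K\le\min(m,\log n)$ tend to infinity so slowly that $\sqrt K\,(\eta_n+\|Z_1-Z_1^\circ\|_4)\to0$. Let $U_i$ consist of the first $K$ coordinates of $X_i$, and put $\chi_{ij}=K^{-1/2}\,U_i\cdot U_j$. Define
$$
s=\frac1{\sqrt K}\sum_{k\le K}Z_k^2,\qquad s^\circ=\frac1n\sum_{i\ne j}\chi_{ij}\,\psi(w_i)\psi(w_j).
$$

With $Q=n^{-1}\sum_i\psi(w_i)^2$, we have $s^\circ=K^{-1/2}\sum_k\{(Z_k^\circ)^2-Q\}$. Given $w$, these summands are independent and centered, with bounded fourth moments. Hence $\|s^\circ\|_4\le C$. Bounded differences in the draws give $\mathrm{Var}(Q)\le C/n$. By Lemma 4 and the choice of $K$, it follows that $\mathrm{sd}(s^*-s^\circ)\to0$.

The pair $(w_1,w_2)$ converges in law, with bounded moments, to two independent Poisson(1) variables. Therefore
$$
\mu:=\mathbb E[\psi(w_1)\psi(w_2)]\to1,\qquad \alpha:=\mathbb E[\psi(w_1)\psi(w_2)(w_1-1)]\to2^{-1/2}.
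$$
The bagged statistic $t^\circ=(\mu/n)\sum_{i\ne j}\chi_{ij}$ has Hájek projection zero. Its variance is $2\mu^2(n-1)/n\to2$.

To compute the IJ, note that $\mathbb E[\psi(w_1)\psi(w_2)(w_3-1)]=-2\alpha/(n-2)$, again because the weights have a constant sum. With $S_j=\sum_{i\ne j}\chi_{ij}$, this gives
$$
c_j^\circ=\frac{2\alpha}{n-2}(S_j-\bar S).
$$
Let $Y=n^{-1/2}\sum_iU_i$, and let $\widehat\Sigma$ be the empirical covariance matrix of the $U_i$. Since $S_j-\bar S=\sqrt{n/K}\,(U_j-\bar U)\cdot Y$,
$$
\mathrm{IJ}^\circ=4\alpha^2\Big(\frac n{n-2}\Big)^2\,\frac{Y^{\mathsf T}\widehat\Sigma\,Y}{K}.
$$
Here $\mathbb E\|\widehat\Sigma-I\|^2\le CK^2/n\to0$. Also, $\|Y\|^2/K$ has mean one and variance at most $2/K$. Thus $\mathrm{IJ}^\circ\to2$ in probability. The convergence holds in $L^1$ by (2) and the bound on $\|s^\circ\|_4$. Now (13) gives (F2).

It remains to check stability. Uniform integrability follows from $\|s^\circ\|_4\le C$ and $\mathrm{sd}(s^*-s^\circ)\to0$. By (12), the maximum in Definition 1 is at most
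$$
C\eta_nK^{-1/2}\sum_k(|Z_k|+\eta_n)=O_p(\eta_n\sqrt K)=o_p(1).\qquad ∎
$$

**Proof of Theorem 3:** Take $n^2\le M<2n^2$ and $k=\lfloor V/10\rfloor$. We first construct the class, using the block argument for Rademacher sums of [15].

Let $v\ne0$ be the difference of the multiplicity vectors of two samples, and let $h$ be the size of its support. Since $\sum_zv_z=0$, a uniformly random subset $F$ of the sample space satisfies $v(F)=\frac12\sum_zv_z\varepsilon_z$ with independent signs.

Split the support into $k'=\min(k,h)$ groups of size at least $h/(2k')$. The entries of $v$ are integers, so each group sum $S=\sum v_z\varepsilon_z$ has $\mathbb ES^2\ge h/(2k')$. Also $\mathbb ES^4\le3(\mathbb ES^2)^2$. By symmetry and the Paley–Zygmund inequality, $S\ge\sqrt{h/(4k')}$ with probability at least $1/24$. Independence of the groups gives
$$
\mathbb P\big\{v(F)\ge\sqrt{k'h}/4\big\}\ge24^{-k}.
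$$

Draw $\lceil3\cdot24^k\,n\log M\rceil$ independent subsets. For a given $v$, they all miss this bound with probability at most $M^{-3n}$. There are at most $M^{2n}$ vectors $v$, so some realization works for all of them. Let $\mathcal F$ be that realization together with the set $\{z:z_1=1\}$.

The VC dimension of $\mathcal F$ is at most $\log_2|\mathcal F|\le5k+C\log n$. This is at most $V$ when $C_0$ is large. By construction, $nD\ge c\min(h,\sqrt{Vh})$, and hence
$$
\min\{1,h(x,y)/\sqrt n\}\le C\,D(x,y)/\delta_{n,V}. \tag{14}
$$
Part (b) follows from (14) and Lemma 5.

For part (a), take $\lambda=0$ and write $\delta=\delta_{n,V}$. By Lemma 4, there is an absolute constant $\Lambda$ such that the clipped statistic satisfies $\|Z_1^\Lambda-Z_1^\circ\|_2\le1/4$ for $n\ge n_0$. Let $\bar x$ be the sample mean of the first coordinate, and put
$$
s=\bar x+\delta Z_1^\Lambda,\qquad s^\circ=\bar x+\delta Z_1^\circ .
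$$
The mean is 2-Lipschitz because $\{z_1=1\}\in\mathcal F$. By (12) and (14), $s$ is then $C_1$-Lipschitz for an absolute constant $C_1$.

As in Lemma 5, $Z_1^\circ$ contributes nothing to the covariances $c_j^\circ$. Therefore $\mathrm{IJ}^\circ\le1/n$, while $\mathrm{sd}(t^\circ)=n^{-1/2}+\delta$. Since $\mathrm{sd}(s^*-s^\circ)\le\delta/4$, (13) gives
$$
\mathrm{sd}(t)-\sqrt{\mathbb E[\mathrm{IJ}]}\ge\delta/2 .
$$
The statistic $s/C_1$ proves (a). ∎

**Proof of Theorem 4(b):** Use the grid $\{1,\dots,p\}^d$, with $p$ a power of two. Identify it with $\{-1,1\}^m$ by any bijection, so that $M=p^d$. If $d=1$, then $D<1/n$ forces $h=0$, and Lemma 5 applies for any $p$ with $p/n\to\infty$.

For $d\ge2$ we need a form of Alexander's discrepancy bound [1], which we prove for completeness. Let $v$ be a vector on the grid with sum zero. Consider the random half-space $F=\{z:\theta\cdot z\le u\}$, with $\theta$ uniform on the unit sphere and $u$ uniform on $[-p\sqrt d,p\sqrt d]$. It separates $z$ and $z'$ with probability $c\|z-z'\|/p$. Since
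$$
v(F)^2=-\tfrac12\sum_{z,z'}v_zv_{z'}\{\mathbf 1_F(z)-\mathbf 1_F(z')\}^2,
$$
and $\|z\|$ is proportional to $\int_0^\infty(1-e^{-\tau\|z\|^2})\,\tau^{-3/2}\,d\tau$, we get
$$
\mathbb E\,v(F)^2=\frac{c}{p}\int_0^\infty\sum_{z,z'}v_zv_{z'}\,e^{-\tau\|z-z'\|^2}\,\tau^{-3/2}\,d\tau .
$$
The double sum is nonnegative because the Gaussian kernel is positive definite. It is at least $\|v\|^2/2$ once $\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-\tau\|z\|^2}\le1/2$, which holds for all $\tau$ beyond a constant. Hence $\sup_Fv(F)^2\ge c\|v\|^2/p$.

Apply this to a difference of multiplicity vectors, for which $h\le\|v\|^2$. If $D\le r_n$, then
$$
\frac{h}{\sqrt n}\le Cp\,n^{3/2}r_n^2=C\,(M/n)^{1/d}\,(r_nn^{\beta})^2 .
$$
Choose $p$ so that $M/n\to\infty$ slowly enough for the right side to tend to zero. Lemma 5 completes the proof. ∎
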